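# Strong consistency of linear smoothers: when can martingale difference errors be treated as independent?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the fixed design regression model $Y_i=g(x_i)+\varepsilon_i$. Let $\Phi,\Psi$ be convex moment functions such that $\Phi(t)/t^\rho$ and $\Psi(t)/t^\rho$ are eventually nondecreasing for some $\rho>1$. We prove that strong consistency passes, for every linear smoother, from the class of independent errors with bounded $\Psi$-moments to the class of martingale differences with bounded conditional $\Phi$-moments if and only if $\sum_n n^{-2}\Psi(\lambda\Phi^{-1}(n))<\infty$ for some $\lambda>0$. Otherwise the transfer fails for a Priestley-Chao estimate with a suitable design, even for stationary ergodic errors. Thus exponential moment conditions transfer and $r$-th moment conditions do not. For $r$-th moments, $r>1$, the largest ratio of the two worst-case risks over all seminorms on $\mathbb R^n$ has exact order $(\log n)^{1/r}$. For $r$-th moments and under the usual regularity conditions, the Priestley-Chao estimate has the same explicit consistency criterion in both classes if the ratio of mesh to bandwidth is $O(n^{-\gamma})$ for some $\gamma>0$. No sequence $\gamma_n\to0$ can replace $\gamma$.

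**Keywords:** regression function, martingale difference, strong consistency, linear smoother, convex order

**MSC 2020:** 60F15, 60E15, 60G42, 62G05

## 1 Introduction

Most nonparametric estimates of a regression function are weighted sums of the observations. Their strong consistency is usually proved first for independent errors. It is then proved again, one estimate at a time, for martingale differences that satisfy the same moment condition given the past. It is natural to ask whether the second step is automatic. We answer this question for all linear estimates at once.

### 1.1 Priestley-Chao estimate

For each $n$, let $0=x_{n0}\le x_{n1}\le\dots\le x_{nn}=1$ be nonrandom points, and suppose that we observe

$$Y_{ni}=g(x_{ni})+\varepsilon_i,\qquad 1\le i\le n. \tag{1.1}$$

Given a kernel $K$ and bandwidths $h_n$, Priestley and Chao [1] estimate $g$ by

$$g_n(x)=\sum_{i=1}^n a_{ni}(x)Y_{ni},\qquad a_{ni}(x)=\frac{x_{ni}-x_{n,i-1}}{h_n}K\Big(\frac{x-x_{ni}}{h_n}\Big). \tag{1.2}$$

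Benedetti [2] obtained strong convergence for independent errors. Tran et al. [3] and Robinson [4] proved central limit theorems for errors that are linear processes in martingale differences. Yang [5], Li [6] and Yin et al. [7] gave sufficient conditions for strong consistency under martingale difference errors. Chen [8], whose paper is our starting point, weakened the bandwidth conditions of [6], treating conditional $r$-th moments and exponential moments in separate theorems. These results concern particular families of weights. They do not say whether martingale dependence itself ever destroys consistency.

There is a classical way to compare the two kinds of errors. If one law dominates every conditional law in convex order, the martingale differences can be replaced, one after another, by independent variables with that law. See Hoeffding [9] and Kwapień and Woyczyński [10] for such comparisons, and Meilijson and Nádas [11] for convex majorants. The dominating law has a heavier tail than the laws it dominates, so the method appears wasteful. Our main finding is that, over all linear smoothers, it wastes nothing. The sufficiency and the upper bounds in Theorems 2.1–2.3 come from this classical method. The new parts are the necessity and the matching lower bounds.

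Related separations are known in other settings. Decoupling inequalities fail in some Banach spaces; see Cox and Geiss [12]. There a martingale is compared with its own decoupled version, whereas we compare it with the worst independent sequence in a whole class. Gupta et al. [13] found unbounded gaps between adaptive and nonadaptive strategies for maxima of linear forms, when a constraint limits which coordinates may be observed. Here no constraint links different coordinates. Vovk and Wang [14] showed that sequential and independent variables with bounded means admit different merging functions. To our knowledge, none of these results yields a smoother that is consistent for all independent errors in a moment class and inconsistent for the corresponding martingale differences.

Our construction is a random tree code in the spirit of Schulman [15]. Its analysis uses the standard counting argument for list-decodable codes [16] and chaining with truncation, as in Ossiander [17]. The results are stated in Section 2. Section 3 contains the lemmas, including the construction, and Section 4 contains the proofs of the theorems.

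## 2 Main results

Put $\delta_n=\max_i(x_{ni}-x_{n,i-1})$. For the estimate (1.2) we use the regularity conditions of [8]:

(a) $K$ is bounded and integrable, and $\int K(u)\,\mathrm du=1$.

(b) $g$ and $K$ are Hölder continuous with exponents $\alpha,\beta\in(0,1]$, respectively.

(c) $\delta_n\to0$.

(d) $h_n\to0$ and $h_n^{-1}\{(\delta_n/h_n)^\beta+\delta_n^\alpha\}\to0$.

The last expression controls the error made in replacing Riemann sums by integrals. Hence, for $0<\tau<1/2$ (cf. [8, Lemmas 3.1 and 3.2]),

$$\sup_{x\in[\tau,1-\tau]}|\mathbb Eg_n(x)-g(x)|\to0,\qquad \sup_{n,x}\sum_{i=1}^n|a_{ni}(x)|<\infty. \tag{2.1}$$

We write $\log x=\ln\max\{x,e\}$. The letter $C$ stands for positive constants that may change from line to line.

A *moment function* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ that vanishes only at $0$ and for which $\Phi(t)/t^\rho$ is eventually nondecreasing for some $\rho>1$. We consider two classes of errors:

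- $\mathcal M(\Phi)$ consists of the martingale difference sequences with $\mathbb E(\Phi(|\varepsilon_i|)\mid\mathcal F_{i-1})\le1$ a.s. for all $i$.
- $\mathcal I(\Psi)$ consists of the independent centered sequences with $\mathbb E\Psi(|\varepsilon_i|)\le1$ for all $i$.

Rescaling the errors shows that the bound $1$ may be replaced by any constant in statements about consistency. For the moment function $t^r$ we write $\mathcal M_r$ and $\mathcal I_r$.

The random part of the error of a linear smoother is $p_n(\varepsilon)=p_n(\varepsilon_1,\dots,\varepsilon_n)$, where $p_n$ is a seminorm on $\mathbb R^n$. This covers arbitrary weights, pointwise, uniform and integrated losses, and division by a rate. We call $(p_n)$ *consistent on a class* if $p_n(\varepsilon)\to0$ a.s. for every sequence in the class.

**Theorem 2.1.** *For moment functions $\Phi$ and $\Psi$, the following are equivalent:*

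*(i) for some $\lambda>0$,*

$$\sum_{n=1}^\infty\frac{\Psi(\lambda\Phi^{-1}(n))}{n^2}<\infty; \tag{2.2}$$

*(ii) every sequence of seminorms that is consistent on $\mathcal I(\Psi)$ is consistent on $\mathcal M(\Phi)$.*

*Suppose that (i) fails, that (a) and (b) hold, and that $K(0)>0$. Then there are designs and bandwidths satisfying (c) and (d) such that $g_n(1/2)\to g(1/2)$ a.s. for all errors in $\mathcal I(\Psi)$, while*

$$\limsup_{n\to\infty}|g_n(1/2)-g(1/2)|>0\quad a.s.$$

*for some strictly stationary, ergodic and conditionally symmetric sequence in $\mathcal M(\Phi)$.*

**Remark 2.1.** Condition (i) depends only on large values of $t$, for which we specify the following examples.

- If $\Psi(t)=t^r$ and $\Phi(t)=t^r(\log t)^a$ with $r>1$, then $\Phi^{-1}(n)^r\asymp n(\log n)^{-a}$. The transfer holds if and only if $a>1$. In particular, it fails from $\mathcal I_r$ to $\mathcal M_r$ for every $r>1$.
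- If $\Phi(t)=\Psi(t)=\exp(t^r)$ with $r>0$, the transfer holds.
- If $\Phi(t)=\Psi(t)=t^{(\log\log t)^a}$ with $a>0$, then for $\lambda<1$ the terms of (2.2) are $n^{-1}\exp\{(1+o(1))(\ln\lambda)(\log\log n)^a\}$. The transfer holds if and only if $a\ge1$.

The next two theorems concern finite samples. For a seminorm $p$ on $\mathbb R^n$, let $M_\Phi(p)$ and $I_\Psi(p)$ be the suprema of $\mathbb Ep(\varepsilon)$ over $\mathcal M(\Phi)$ and $\mathcal I(\Psi)$. Let $M^{\rm s}_\Phi(p)$ be the supremum over the conditionally symmetric members of $\mathcal M(\Phi)$. Let $z$ be the right derivative of $u\mapsto u\Phi^{-1}(1/u)$ on $(0,1)$, and put

$$\kappa=\inf\Big\{c>0:\int_0^1\Psi(z(u)/c)\,\mathrm du\le1\Big\}\in(0,\infty].$$

**Theorem 2.2.** *For moment functions $\Phi$ and $\Psi$, with suprema over all $n$ and all nonzero seminorms $p$ on $\mathbb R^n$,*

$$\sup\frac{M^{\rm s}_\Phi(p)}{I_\Psi(p)}=\kappa,\qquad \kappa\le\sup\frac{M_\Phi(p)}{I_\Psi(p)}\le2\kappa.$$

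For example, if $\Phi(t)=t^q$ and $\Psi(t)=t^r$ with $1<r<q$, then $\kappa=(1-1/q)(q/(q-r))^{1/r}$. For $q=r$ the constant is infinite, and we can determine its growth with the sample size.

**Theorem 2.3.** *Let $r>1$. There is a constant $C$, depending only on $r$, such that for every $n$,*

$$C^{-1}(\log n)^{1/r}\le\sup_p\frac{M_r(p)}{I_r(p)}\le C(\log n)^{1/r},$$

*where $p$ ranges over the nonzero seminorms on $\mathbb R^n$.*

The designs in Theorem 2.1 are built for the purpose, and their bandwidths decrease slowly. The last theorem shows that, for $r$-th moments, slow decay of the weights is unavoidable.

**Theorem 2.4.** *Let $r>1$, and assume (a) and (b).*

*(i) Assume (c), (d) and $\delta_n/h_n=O(n^{-\gamma})$ for some $\gamma>0$. Let $A$ be a nonempty subset of $[\tau,1-\tau]$, where $0<\tau<1/2$. Then $\sup_{x\in A}|g_n(x)-g(x)|\to0$ a.s. for all errors in $\mathcal M_r$ if and only if this holds for all errors in $\mathcal I_r$, and if and only if*

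$$\sum_{i=1}^\infty\ \sup_{n\ge i}\ \sup_{x\in A}|a_{ni}(x)|^r<\infty. \tag{2.3}$$

*(ii) Let $K(0)>0$ and $0<\gamma_n\to0$. There are designs and bandwidths satisfying (c), (d) and $\delta_n/h_n=O(n^{-\gamma_n})$ for which $g_n(1/2)$ is strongly consistent for all errors in $\mathcal I_r$ but not for all errors in $\mathcal M_r$.*

**Remark 2.2.** Let $1<r<2$, $\alpha=\beta=1$, $K(0)>0$, $x_{ni}=i/n$ and $nh_n=(n\log n)^{1/r}$. The bandwidth assumptions of [8, Theorem 2.1] hold. However, $a_{2i,i}(1/2)=K(0)(2i\log2i)^{-1/r}$, so (2.3) fails for $A=\{1/2\}$. That theorem therefore needs an additional hypothesis; equation (4.10) in its proof treats the errors as identically distributed. We do not use it.

## 3 Auxiliary results

For a finite set $T\subset\mathbb R^n$, write

$$F_T(y)=\max_{t\in T}\langle t,y\rangle,\qquad p_T(y)=\max\{F_T(y),F_T(-y)\}.$$

The function $u\Phi^{-1}(1/u)$ is concave and nondecreasing, and tends to $0$ as $u\downarrow0$. Thus $z$ is nonnegative and nonincreasing, and

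$$\int_0^uz(v)\,\mathrm dv=u\Phi^{-1}(1/u). \tag{3.1}$$

Let $Z,Z_1,Z_2,\dots$ be i.i.d. and symmetric, with $|Z|=z(U)$ and $U$ uniform on $(0,1)$.

**Lemma 3.1.** *Condition (i) of Theorem 2.1 holds if and only if $\kappa<\infty$. For every seminorm $p$ on $\mathbb R^n$,*

$$M^{\rm s}_\Phi(p)\le\mathbb Ep(Z_1,\dots,Z_n),\qquad M_\Phi(p)\le2\,\mathbb Ep(Z_1,\dots,Z_n).$$

**Proof.** By (3.1), $z(u)\le\Phi^{-1}(1/u)$. For small $u$ the function $u^{1/\rho}\Phi^{-1}(1/u)$ is nondecreasing, which gives $z(u)\ge(1-1/\rho)\Phi^{-1}(1/u)$. So $\kappa<\infty$ if and only if $\int_0^1\Psi(\lambda\Phi^{-1}(1/u))\,\mathrm du<\infty$ for some $\lambda>0$. This is equivalent to (i).

Let $\mathbb E\Phi(|X|)\le1$, $\tau\ge0$ and $u=\mathbb P(|X|>\tau)>0$. Jensen's inequality and (3.1) give

$$\mathbb E(|X|-\tau)_+\le u\Phi^{-1}(1/u)-u\tau\le\mathbb E(|Z|-\tau)_+.$$

For a convex Lipschitz function $\varphi$, the function $\varphi(t)+\varphi(-t)$ is convex and nondecreasing on $[0,\infty)$. Hence $\mathbb E\varphi(X)\le\mathbb E\varphi(Z)$ if $X$ is symmetric.

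If $X$ is only centered, let $X'$ be an independent copy. Then $(X-X')/2$ is symmetric and satisfies the moment bound, so $\mathbb E\varphi(X)\le\mathbb E\varphi(X-X')\le\mathbb E\varphi(2Z)$.

Take the $Z_i$ independent of the filtration. Apply these inequalities to the conditional laws, replacing $\varepsilon_n,\varepsilon_{n-1},\dots,\varepsilon_1$ in this order. □

We recall two inequalities for a finite sum $S=\sum\xi_i$ of independent symmetric vectors [18, Propositions 2.3 and 6.8]. Lévy's inequality is $\mathbb P(\max\|\xi_i\|>t)\le2\mathbb P(\|S\|>t)$. Hoffmann-Jørgensen's inequality is $\mathbb E\|S\|\le6\mathbb E\max\|\xi_i\|+6t$ whenever $\mathbb P(\|S\|>t)\le1/24$.

**Lemma 3.2.** *Let $(p_n)$ be consistent on $\mathcal I(\Psi)$, and put $b_i=\sup_{n\ge i}p_n(e_i)$, where $e_i$ is the $i$-th unit vector. Then $\sum_{i:b_i>0}1/\Psi(1/b_i)<\infty$. For every sequence $X\in\mathcal I(\Psi)$ of symmetric variables,*

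$$\lim_{N\to\infty}\mathbb E\sup_{n\ge N}p_n(X)=0.$$

**Proof.** Apply Lévy's inequality to the seminorm $\max_{N\le n\le N'}p_n$ and let $N'\to\infty$. This shows that $\sup_{n\ge N}\max_{i\le n}p_n(e_i)|X_i|\to0$ in probability, and hence a.s. by monotonicity. Taking a multiple of random signs, we see that all $b_i$ are finite. For every $X$ as in the statement we also get $b_iX_i\to0$ a.s.

Choose $X_i=\pm1/b_i$ with total probability $\min\{1,1/\Psi(1/b_i)\}$, and $X_i=0$ otherwise or if $b_i=0$. The second Borel-Cantelli lemma gives the first assertion.

By convexity, $b|x|\le\Psi(|x|)/\Psi(1/b)$ when $b|x|>1$. Consequently, for a general $X$,

$$\mathbb E\sup_ib_i|X_i|\le1+\sum_{i:b_i>0}1/\Psi(1/b_i)<\infty.$$

Since $\sup_np_n(X)<\infty$ a.s., Hoffmann-Jørgensen's inequality for $\max_{n\le N'}p_n$ gives $\mathbb E\sup_np_n(X)<\infty$. Dominated convergence completes the proof. □

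**Lemma 3.3.** *Let $S$ and $V$ be finite sets, let $1/\eta$ be a positive integer, and let $m\ge\eta^{-2}\ln(2|V|)$. For $c\le m$ and $v\in V$, let $\pi_{c,v}$ be a probability on $S$. There are points $s_c(v)$ in the support of $\pi_{c,v}$ with the following property. For any functions $u_1,\dots,u_m:S\to[0,1]$, fewer than $|S|\eta^{-3}$ elements $v$ satisfy*

$$\frac1m\sum_{c=1}^m\Big\{u_c(s_c(v))-\int u_c\,\mathrm d\pi_{c,v}\Big\}>2\eta. \tag{3.2}$$

**Proof.** Draw the $s_c(v)$ independently from $\pi_{c,v}$. If (3.2) holds, it holds with $\eta$ on the right after the $u_c$ are rounded down to multiples of $\eta$. There are at most $e^{m|S|/\eta}$ rounded families.

For a fixed rounded family, these events are independent over $v$. Each has probability at most $e^{-2m\eta^2}$, by Hoeffding's inequality. With $B=|S|\eta^{-3}$, the probability that the property fails is therefore at most

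$$e^{m|S|/\eta}\,|V|^Be^{-2Bm\eta^2}=(|V|e^{-m\eta^2})^B<1.\qquad\square$$

We now come to the main construction. The errors are divided into stages, and the linear forms are indexed by words. The part of a word that belongs to earlier stages determines which error laws are harmful in the current stage. A martingale can follow one word and adjust its conditional laws. Independent errors have their laws fixed in advance, and these laws suit only a short nonrandom list of words. The forms on such a list are too few to correlate with the errors.

The data of the construction are:

- positive integers $N,D,k$;
- finite sets of labels $S_0,\dots,S_D$, with $S_D=\{o\}$, and stochastic matrices $P_d(s,s')$ for $s\in S_{d+1}$, $s'\in S_d$, $0\le d<D$;
- a finite alphabet $\mathcal A$ and vectors $t(s,a)\in\mathbb R^N$ for $s\in S_0$, $a\in\mathcal A$;
- a seminorm $W_s$ on $\mathbb R^N$ for every label $s$;
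- an integer $\Gamma\ge\max\{2,D,k,\ln|\mathcal A|,\max_d\ln|S_d|\}$.

Put $f_s(y)=\max_a\langle t(s,a),y\rangle$ and $\Gamma_d=\Gamma^{2^d}$. We assume the following, for some $\rho>1$, $R>0$ and $\theta_0,\dots,\theta_D$.

(A1) $|\langle t(s,a),y\rangle|\le W_s(y)$ for $s\in S_0$, and $W_{s'}\le\Gamma_dW_s$ whenever $P_d(s,s')>0$.

(A2) For every $y=(y_1,\dots,y_N)$ from $\mathcal I(\Psi)$, we have $\mathbb EW_s(y)^\rho\le R^\rho$ for all labels $s$. Moreover, the function $u(s)=\mathbb Ef_s(y)$ satisfies $P_{d-1}\cdots P_0u\le\theta_d$ on $S_d$ for $0\le d\le D$. For $d=0$ this means $u\le\theta_0$.

**Lemma 3.4.** *Under (A1) and (A2), there are $n\le2N\Gamma^{\mu k}$, with $\mu$ depending only on $\rho$, and a finite set $T\subset\mathbb R^n$ with the following properties.*

*(i) Each vector in $T$ is a concatenation of nonnegative multiples of vectors $t(s,a)$, and the multipliers add up to $1$.*

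*(ii) Let $\nu_s$, $s\in S_0$, be finitely supported laws on $\mathbb R$ with $\int\min\{1,f_s\}\,\mathrm d\nu_s^{\otimes N}\ge\gamma$. There is a random vector $y\in\mathbb R^n$ with $\mathbb E\min\{1,F_T(y)\}\ge\gamma$ such that the conditional law of each coordinate, given the preceding ones, is one of the $\nu_s$.*

*(iii) With $d(i)=\min\{D,\lceil\log_2i\rceil\}$,*

$$I_\Psi(p_T)\le\Theta+\frac{26R}{\Gamma},\qquad\text{where }\ \Theta=\frac1k\sum_{i=1}^k\theta_{d(i)}.$$

**Proof.** *Step 1: the construction.* Put $\chi=2/(\rho-1)$, fix an integer $\mu\ge7+4\chi$, and let $m_j=\Gamma^{\mu j}$ and $\eta=\Gamma^{-2}$. Split the coordinates of $y\in\mathbb R^n$ into blocks $y_{jc}\in\mathbb R^N$, where $1\le j\le k$ and $1\le c\le m_j$, in lexicographic order. We call $j$ the stage.

Let $V_j=\mathcal A^{m_1}\times\dots\times\mathcal A^{m_j}$ be the set of words of length $j$, and let $V_j$ consist of the empty word for $j\le0$. A function on $V_j$ is also regarded as a function on longer words, through their prefixes. We have

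$$\ln|V_{j-2^d}|\le2m_j\Gamma_d^{1-\mu}. \tag{3.3}$$

Put $s^D_{jc}=o$. For $d=D-1,\dots,0$, choose labels $s^d_{jc}(v)\in S_d$, $v\in V_{j-2^d}$, by Lemma 3.3 with

$$m=m_j,\qquad \pi_{c,v}=P_d(s^{d+1}_{jc}(v),\cdot).$$

The lemma applies, since $\eta^{-2}\ln(2|V_{j-2^d}|)\le3m_j\Gamma^{5-\mu}\le m_j$. For a word $v$ of length at least $j$, with letters $v_{jc}$, define

$$\Lambda_j(v)=\frac1{m_j}\sum_{c=1}^{m_j}\big\langle t(s^0_{jc}(v),v_{jc}),y_{jc}\big\rangle.$$

Let $T$ be the set of coefficient vectors of the linear forms $k^{-1}\sum_{j\le k}\Lambda_j(v)$, $v\in V_k$. Then (i) and the bound on $n$ hold.

*Step 2: proof of (ii).* Suppose that the stages before $j$ have been generated and a word $v\in V_{j-1}$ has been chosen. The labels $s=s^0_{jc}(v)$ are then known. Draw the blocks $y_{jc}$ independently from the corresponding laws $\nu_s^{\otimes N}$. Let $v_{jc}$ be the first letter that attains $f_s(y_{jc})$.

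The resulting word shows that $\min\{1,F_T(y)\}$ is at least a fixed convex combination of the variables $\min\{1,f_s(y_{jc})\}$. Each of these has mean at least $\gamma$.

*Step 3: exceptional words.* To prove (iii), we may assume by scaling that $R=1$. Fix $y$ from $\mathcal I(\Psi)$. Put

$$u^0_{jc}(s)=\mathbb Ef_s(y_{jc}),\qquad u^{d+1}_{jc}=P_du^d_{jc},\qquad G^d_j(v)=\frac1{m_j}\sum_cu^d_{jc}(s^d_{jc}(v)).$$

Since $y$ is centered, all $u^d_{jc}$ take values in $[0,1]$. By (A2), $0\le G^d_j\le\theta_d$.

Call a word $v$ of length $l\ge1$ *exceptional* if $G^d_j(v)-G^{d+1}_j(v)>2\eta$ for some $d<D$ with $j=l+2^d\le k$. The set of exceptional words depends only on the law of $y$. By Lemma 3.3, it has at most $kDe^\Gamma\eta^{-3}\le\Gamma^8e^\Gamma$ elements.

Let $\Delta_j$ be the maximum of $0$ and of the following centered variables:

$$\frac1{m_j}\sum_cf_{s^0_{jc}(v)}(y_{jc})-G^0_j(v)\quad(v\in V_{j-1}),\qquad \Lambda_j(v)\quad(v\text{ exceptional, of length}\ge j). \tag{3.4}$$

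Take any $v\in V_k$. Let $l$ be the length of its longest exceptional prefix, with $l=0$ if there is none. For $j\le l$ we have $\Lambda_j(v)\le\Delta_j$.

Now let $j=l+i$ with $i\ge1$. If $d<d(i)$, then $j-2^d>l$, so the prefix of length $j-2^d$ is not exceptional. Telescoping over these $d$ gives

$$\Lambda_j(v)\le\Delta_j+G^0_j(v)\le\Delta_j+\theta_{d(i)}+2D\eta.$$

Summing over $j$ and maximizing over $v$, we obtain

$$F_T(y)\le\Theta+\frac2\Gamma+\frac1k\sum_{j=1}^k\Delta_j. \tag{3.5}$$

*Step 4: the fluctuations.* We show that $\mathbb E\Delta_j\le11/\Gamma$. We use the following consequence of Hoeffding's bound on moment generating functions. If $|\xi_{c,v}|\le B$ and, for each $v$ in a finite set $V$, the $\xi_{c,v}$ are independent over $c$, then

$$\mathbb E\max_{v\in V}\frac1m\sum_{c=1}^m(\xi_{c,v}-\mathbb E\xi_{c,v})\le B\sqrt{\frac{2\ln|V|}{m}}. \tag{3.6}$$

Fix $j$, and write $W^d_c(v)=W_{s^d_{jc}(v)}(y_{jc})$. Each variable in (3.4) has the form $m_j^{-1}\sum_c(\xi_c-\mathbb E\xi_c)$, where $\xi_c$ is a function of $y_{jc}$ and $|\xi_c|\le W^0_c(v)$. Counting the zero variable as well, the logarithm of their number is at most

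$$\ln|V_{j-1}|+5\Gamma\le7m_j\Gamma^{1-\mu}.$$

Split each $\xi_c$ according to whether $W^0_c(v)\le\Gamma^\chi$. By (3.6), the bounded parts contribute at most $4/\Gamma$ to $\mathbb E\Delta_j$. The means of the other parts are at most $\Gamma^{\chi(1-\rho)}=\Gamma^{-2}$ in absolute value. It remains to prove

$$\mathbb E\max_{v\in V_{j-1}}\frac1{m_j}\sum_cW^0_c(v)\mathbf 1\{W^0_c(v)>\Gamma^\chi\}\le\frac6\Gamma. \tag{3.7}$$

By (A1), $W^d_c\le\Gamma_dW^{d+1}_c$, and hence $W^0_c\le\Gamma_dW^d_c$. On the event $W^0_c>\Gamma^\chi$, consider the largest $d$ with $W^d_c>\Gamma_d^\chi$. If $d<D$, then $W^d_c\le\Gamma_d\Gamma_{d+1}^\chi=\Gamma_d^{1+2\chi}$. The summand in (3.7) is therefore at most $\sum_{d=0}^DX^d_c$, where

$$X^d_c=\Gamma_dW^d_c\mathbf 1\{\Gamma_d^\chi<W^d_c\le\Gamma_d^{1+2\chi}\}\quad(d<D),\qquad X^D_c=\Gamma_DW^D_c\mathbf 1\{W^D_c>\Gamma_D^\chi\}.$$

Each $X^d_c$ has mean at most $1/\Gamma_d$, and $X^D_c$ does not depend on $v$. For $d<D$, the variable $X^d_c$ is bounded by $\Gamma_d^{2+2\chi}$ and depends on $v$ only through its prefix in $V_{j-2^d}$. By (3.3) and (3.6),

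$$\mathbb E\max_v\frac1{m_j}\sum_cX^d_c\le\Gamma_d^{-1}+2\Gamma_d^{2+2\chi+(1-\mu)/2}\le3\Gamma_d^{-1}.$$

Since $\sum_d\Gamma_d^{-1}\le2/\Gamma$, we get (3.7).

Now (3.5) gives $\mathbb E(F_T(y)-\Theta)_+\le13/\Gamma$. The same bound holds for $-y$, and (iii) follows. □

The next lemma uses the classical device of counting large summands, as in Pruitt [19].

**Lemma 3.5.** *Let $r>1$ and $\rho=\min\{r,2\}$. Let $A_n$ be finite sets whose size grows at most polynomially, and let $w_{ni}(x)$, $i\le n$, $x\in A_n$, be real numbers. Suppose that, for some $\gamma>0$,*

$$\max_{x\in A_n}\sum_{i=1}^n|w_{ni}(x)|^\rho\le Cn^{-\gamma},\qquad\sum_{i=1}^\infty\ \sup_{n\ge i}\max_{x\in A_n}|w_{ni}(x)|^r<\infty.$$

*Then $\max_{x\in A_n}|\sum_iw_{ni}(x)\varepsilon_i|\to0$ a.s. for every $\varepsilon\in\mathcal M_r$.*

**Proof.** The second hypothesis gives $|\varepsilon_i|\sup_{n\ge i}\max_x|w_{ni}(x)|\to0$ a.s. The first shows that $\max_x|w_{ni}(x)|\to0$ for each fixed $i$. Hence

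$$\max_{x\in A_n}\max_{i\le n}|w_{ni}(x)\varepsilon_i|\to0\quad\text{a.s.} \tag{3.8}$$

Fix $n$ and $x$, and put $\xi_i=w_{ni}(x)\varepsilon_i$ and $\tau_n=n^{-\gamma/(2\rho)}$. We have $\mathbb P(|\xi_i|>\tau_n\mid\mathcal F_{i-1})\le\tau_n^{-\rho}|w_{ni}(x)|^\rho$. By successive conditioning, the probability that at least $m$ of the $|\xi_i|$ exceed $\tau_n$ is at most $(Cn^{-\gamma/2})^m$. For a large fixed $m$ this is summable over $n$ and $x\in A_n$. By (3.8), the total contribution of these terms tends to $0$ a.s., uniformly in $x$.

The conditional means of $\xi_i\mathbf 1\{|\xi_i|\le\tau_n\}$ have absolute values adding up to at most $C\tau_n^{1+\rho}$. After centering, these variables are bounded by $2\tau_n$, and their conditional variances add up to at most $C\tau_n$. By Freedman's inequality [20], their sum exceeds $\eta>0$ in absolute value with probability at most

$$2\exp\{-\eta^2/(C\tau_n+4\eta\tau_n)\}.$$

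This is also summable over $n$ and $x$. □

The last lemma realizes prescribed weights as Priestley-Chao weights.

**Lemma 3.6.** *Assume (a), (b) and $K(0)>0$. For $l\ge1$, let $U_l\subset[0,\infty)^{L_l}$ be a finite nonempty set whose elements satisfy $\|t\|_1\le C_0$ and $\|t\|_\infty\le\eta_l\le C_02^{-l}$. Let $n_l\ge\max\{4^l,L_l+|U_l|\}$ be integers with $n_{l+1}\ge4n_l$, and write $\varepsilon^{(l)}=(\varepsilon_{n_l+1},\dots,\varepsilon_{n_l+L_l})$.*

*There are $c_0>0$, designs with distinct points, and bandwidths satisfying (c) and (d), such that for every moment function $\Phi$ and every $\varepsilon\in\mathcal M(\Phi)$,*

$$\limsup_{n\to\infty}|g_n(1/2)-g(1/2)|=c_0\limsup_{l\to\infty}p_{U_l}(\varepsilon^{(l)})\quad a.s. \tag{3.9}$$

*Moreover, $\delta_n/h_n\le C(\eta_l+n^{-1}\log n)$ if $3n_l\le n<4n_l$, and $\delta_n/h_n\le Cn^{-1}\log n$ for all other $n$.*

**Proof.** Put $h_n=1/l$ for $3n_l\le n<3n_{l+1}$, and $h_n=1$ for $n<3n_1$. Then $1/h_n\le\log n$. Assign the vectors of $U_l$ bijectively to the sample sizes $3n_l\le n<3n_l+|U_l|$. For all unassigned sample sizes, take $x_{ni}=i/n$.

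Choose $\bar u\in(0,1/4]$ with $K\ge K(0)/2$ on $[-\bar u,0]$, and put $c_0=\bar uK(0)/(2C_0+2)$. Suppose that $t\in U_l$ is assigned to $n$. Take $x_{ni}=i/(2n_l)$ for $i\le n_l$. Next take $x_{n,n_l+i}=1/2+h_nu_i$ for $1\le i\le L_l$, where $u_0=0$ and

$$(u_i-u_{i-1})K(-u_i)=c_0(t_i+1/n).$$

The intermediate value theorem gives successive solutions with $0<u_i-u_{i-1}\le2c_0(t_i+1/n)/K(0)$, and these remain in $[0,\bar u]$. Space the remaining points evenly up to $1$. There are at least $n_l$ of them, so all spacings outside the special block are at most $2/n$.

This proves the bounds on $\delta_n/h_n$. They give $\delta_n/h_n\le C2^{-l}$ when $h_n=1/l$, so (c) and (d) hold.

By construction, $\sum_ia_{ni}(1/2)\varepsilon_i$ equals $c_0\langle t,\varepsilon^{(l)}\rangle$ for assigned $n$, and $0$ for the other $n$, up to a weighted sum with weights $O(n^{-1}\log n)$. A multiple of $\varepsilon$ belongs to $\mathcal M_\rho$ for some $\rho\in(1,2]$. By Lemma 3.5, this remainder tends to $0$ a.s. Together with (2.1), this proves (3.9). □

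## 4 Proof of main results

We begin with Theorem 2.2, because its proof supplies the weights needed for Theorem 2.1.

**Proof of Theorem 2.2.** If $\kappa<\infty$, then $(Z_i/\kappa)\in\mathcal I(\Psi)$, and Lemma 3.1 gives the upper bounds.

For the lower bound, fix $J\ge1$. For $1\le j\le J$, put

$$z_j=J\int_{(j-1)/J}^{j/J}z(u)\,\mathrm du,\qquad\phi_j=\Phi^{-1}(J/j).$$

By (3.1), $z_1+\dots+z_j=j\phi_j$. Define $\kappa_J>0$ by $\sum_j\Psi(z_j/\kappa_J)=J$. The step functions with values $z_j$ converge to $z$ almost everywhere, so Fatou's lemma gives $\liminf_J\kappa_J\ge\kappa$.

Let $w_j$ be the right derivative of $\Psi$ at $z_j/\kappa_J$, and let $w_{J+1}=0$. The $w_j$ are nonincreasing, and $\sigma=\sum_jw_jz_j>0$. By Abel summation,

$$\pi_j=(w_j-w_{j+1})\,j\phi_j/\sigma$$

defines a probability on $\{1,\dots,J\}$.

Let $N$ be a multiple of $J$. We use Lemma 3.4 with $D=1$, $S_0=\{1,\dots,J\}$ and $P_0(o,j)=\pi_j$. For the label $j$, let $t(j,a)$ run, with repetitions if necessary, through all vectors in $\mathbb R^N$ that have at most $jN/J$ nonzero coordinates, each equal to $\pm J/(jN\phi_j)$. These vectors have $\ell_1$-norm at most $C_0=1/\Phi^{-1}(1)$. Take $W_s(y)=C_0\|y\|_\infty$ for every label. Then (A1) holds, and so does the moment bound in (A2), for some $\rho>1$ and some $R$ depending on $N$. We may take $\theta_0=R$.

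Arrange the $|y_i|$ in decreasing order and divide them into $J$ consecutive groups of equal size. Let $\bar y_1,\dots,\bar y_J$ be the group averages. Then $f_j(y)=(\bar y_1+\dots+\bar y_j)/(j\phi_j)$. By Abel summation and convexity,

$$\sigma\sum_j\pi_jf_j(y)=\sum_jw_j\bar y_j\le\frac\sigma{\kappa_J}+\sum_j\{\Psi(\bar y_j)-\Psi(z_j/\kappa_J)\}.$$

For $y$ from $\mathcal I(\Psi)$, Jensen's inequality gives $\mathbb E\sum_j\Psi(\bar y_j)\le J$. So (A2) holds with $\theta_1=1/\kappa_J$. With $k=\Gamma$ large, Lemma 3.4 yields a set $T$ such that

$$I_\Psi(p_T)\le\frac1{\kappa_J}+\frac{27R}\Gamma. \tag{4.1}$$

Let $\nu_j$ put mass $j/(2J)$ on each of $\pm\phi_j$ and the remaining mass on $0$. This law is symmetric and has $\Phi$-moment $1$. Under $\nu_j^{\otimes N}$ we have $f_j=\min\{1,B/\mathbb EB\}$, where $B$ is binomial with parameters $N$ and $j/J$. The mean of $f_j$ is thus at least $1-\sqrt{J/N}$. By Lemma 3.4(ii),

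$$M^{\rm s}_\Phi(p_T)\ge1-\sqrt{J/N}.$$

Let $\Gamma\to\infty$, then $N\to\infty$, and then $J\to\infty$. □

**Proof of Theorem 2.1.** Assume (i), and let $(p_n)$ be consistent on $\mathcal I(\Psi)$. By Lemma 3.1, $\kappa<\infty$, so $X=(Z_i/\kappa)$ belongs to $\mathcal I(\Psi)$. Apply Lemma 3.1 to $\max_{N\le n\le N'}p_n$ and let $N'\to\infty$. For every $\varepsilon\in\mathcal M(\Phi)$, Lemma 3.2 then gives

$$\mathbb E\sup_{n\ge N}p_n(\varepsilon)\le2\kappa\,\mathbb E\sup_{n\ge N}p_n(X)\to0\qquad(N\to\infty).$$

This proves (ii).

Now suppose that (i) fails, so that $\kappa=\infty$. It suffices to construct the example. By (2.1), the seminorms $p_n(y)=|\sum_ia_{ni}(1/2)y_i|$ then violate (ii).

*Step 1: nonnegative weights.* Repeat the preceding construction with $N\ge36J$, keeping only the nonnegative vectors $t(j,a)$. This decreases $f_j$, so (4.1) remains valid. Under $\nu_j^{\otimes N}$, the new $f_j$ has mean at least $1/2-\sqrt{J/N}\ge1/3$.

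Since $\kappa_J\to\infty$, we obtain for each $l\ge1$ a finite set $T_l\subset[0,\infty)^{N_l}$ and a random vector $y^{(l)}$ such that

$$0\in T_l,\qquad\max_{t\in T_l}\|t\|_1\le C_0,\qquad I_\Psi(p_{T_l})\le2^{-l},\qquad\mathbb E\min\{1,F_{T_l}(y^{(l)})\}\ge\tfrac13.$$

The successive conditional laws of $y^{(l)}$ are symmetric and have $\Phi$-moment at most $1$. By appending zero coordinates, we may assume that $N_l$ is a power of $2$.

*Step 2: stationary errors.* Put $Q_l=2^lN_l$. The *$l$-string starting at $i$* is the set $\{i,i+2^l,\dots,i+(N_l-1)2^l\}$. Let $\zeta$ have Haar distribution on the $2$-adic integers. Call this string *active* if $i+\zeta\equiv2^{l-1}\pmod{Q_l}$.

The active $l$-strings partition $\{i:i+\zeta\equiv2^{l-1}\pmod{2^l}\}$. Almost surely, therefore, all active strings together partition $\mathbb Z$. Given $\zeta$, fill the active strings independently, placing a copy of $y^{(l)}$ on each active $l$-string.

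The resulting sequence $(\varepsilon_i)$ is strictly stationary. It is conditionally symmetric and belongs to $\mathcal M(\Phi)$ for the filtration $\sigma(\zeta,\varepsilon_{i'}:i'\le i)$.

To prove ergodicity, let $\varphi_i$ be the shifts of a bounded function of finitely many errors. The averages of $\mathbb E(\varphi_i\mid\zeta)$ converge to $\mathbb E\varphi_0$, because $\zeta\mapsto\zeta+1$ is ergodic. Given $\zeta$, the variables $\varphi_i$ and $\varphi_{i'}$ are independent unless one active string meets both sets of coordinates. The probability of this event tends to $0$ as $|i-i'|\to\infty$. Hence the averages of $\varphi_i-\mathbb E(\varphi_i\mid\zeta)$ tend to $0$ in $L^2$, and the sequence is ergodic.

*Step 3: the estimate.* Let $R_l\ge2^l$ be an integer and put $L_l=(R_l+1)Q_l$. Form a vector in $\mathbb R^{L_l}$ as follows. Choose $i\in\{1,\dots,Q_l\}$, place an element of $R_l^{-1}T_l$ on each of the $l$-strings starting at $i,i+Q_l,\dots,i+(R_l-1)Q_l$, and put zeros elsewhere. Let $U_l$ be the set of all such vectors.

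For errors in $\mathcal I(\Psi)$, the variable $p_{U_l}$ is at most the maximum of $Q_l$ averages, each of $R_l$ independent variables. These variables have means at most $2^{-l}$ and, for some $\rho\in(1,2]$, $\rho$-th moments bounded in terms of $l$. The von Bahr-Esseen inequality [21] states that $\mathbb E|\sum\xi_i|^\rho\le2\sum\mathbb E|\xi_i|^\rho$ for independent centered $\xi_i$. It gives

$$I_\Psi(p_{U_l})\le2^{-l}+C_lR_l^{1/\rho-1}.$$

Choose $R_l$ so that the right side is at most $2^{1-l}$, and apply Lemma 3.6 with sufficiently large $n_l$. For errors in $\mathcal I(\Psi)$ we have $\sum_l\mathbb Ep_{U_l}(\varepsilon^{(l)})<\infty$. So $g_n(1/2)\to g(1/2)$ a.s., by (3.9).

For the stationary errors, given $\zeta$, one choice of $i$ makes all $R_l$ strings active after translation by $n_l$. Thus $p_{U_l}(\varepsilon^{(l)})$ is at least an average of $R_l$ conditionally independent variables with values in $[0,1]$ and means at least $1/3$. By Chebyshev's inequality, it is below $1/4$ with probability at most $36/R_l$. The Borel-Cantelli lemma and (3.9) give

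$$\limsup_{n\to\infty}|g_n(1/2)-g(1/2)|\ge c_0/4\quad\text{a.s.}\qquad\square$$

**Proof of Theorem 2.3.** For $\Phi(t)=t^r$ we have $z(u)\le u^{-1/r}$. Write $Z=Z'+Z''$, where $Z''=Z\mathbf 1\{U\le n^{-r/(r-1)}\}$. Then $Z'$ is symmetric,

$$\mathbb E|Z'|^r\le\frac r{r-1}\log n,\qquad\mathbb E|Z''|=\frac1n.$$

Since $p(e_i)\le I_r(p)$, Lemma 3.1 gives

$$M_r(p)\le2\Big\{\Big(\frac r{r-1}\log n\Big)^{1/r}+1\Big\}I_r(p).$$

For the lower bound, fix $D\ge1$ and apply Lemma 3.4 with

$$k=2^D,\qquad\Gamma=4^D,\qquad N=2^{2Dk}.$$

The labels are dyadic subintervals $G$ of $o=\{1,\dots,N\}$. To *descend $m$ levels* from $G$ means to choose uniformly one of its dyadic subintervals of size $2^{-m}|G|$.

Let $P_0$ descend a uniformly chosen number of levels in $\{0,\dots,2D-1\}$. For $1\le d<D$, let $P_d$ descend $0$ or $D2^d$ levels with equal probabilities. Let $S_d$ be the set of intervals that can be reached from $o$ by $P_{D-1},\dots,P_d$. For $1\le d\le D$, the product $P_{d-1}\cdots P_0$ descends a uniformly chosen number of levels in $\{0,\dots,D2^d-1\}$. In particular, every label has size at least $2^{Dk}$.

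Take $\mathcal A=\{0,\dots,N\}$. Put $t(G,a)=|G|^{-1/r}e_a$ for $a\in G$, and $t(G,a)=0$ otherwise. Put

$$W_G(y)=|G|^{-1/r}\max_{i\in G}|y_i|.$$

The size condition on $\Gamma$ holds because $2D\le k$. Since $P_d$ descends at most $D2^{d+1}$ levels, (A1) holds. The moment bound in (A2) holds with $\rho=r$ and $R=1$, and we take $\theta_0=1$.

To find the other $\theta_d$, fix $G_0\in S_d$ and put $L=D2^d$ and $\tau=L^{-1/r}$. If $|G|=q$, then

$$f_G(y)\le\tau+q^{-1/r}\sum_{i\in G}|y_i|\mathbf 1\{|y_i|>\tau q^{1/r}\}.$$

As $q$ runs through the powers of $2$, a geometric sum gives

$$\sum_qq^{1-1/r}|y_i|\mathbf 1\{|y_i|>\tau q^{1/r}\}\le C\tau^{1-r}|y_i|^r.$$

Average over the positions of $G$ in $G_0$ and over its $L$ possible sizes, and take expectations. This gives

$$P_{d-1}\cdots P_0u(G_0)\le\tau+C\tau^{1-r}/L\le CL^{-1/r}.$$

So we may take $\theta_d=C(D2^d)^{-1/r}$ for $d\ge1$. Lemma 3.4 yields a set $T$ of nonnegative vectors, in dimension at most $e^{CDk}$, such that

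$$I_r(p_T)\le\frac1k+\frac Ck\sum_{i=2}^k(Di)^{-1/r}+\frac{26}{k^2}\le C(Dk)^{-1/r},\qquad\max_{t\in T}\|t\|_1\le2^{-Dk/r}. \tag{4.2}$$

Let $\nu^{(m)}$ put mass $1/(2m)$ on each of $\pm m^{1/r}$ and the remaining mass on $0$. Use $\nu^{(|G|)}$ for the label $G$. Then $f_G\ge0$, and $f_G=1$ if some coordinate in $G$ is positive. This event has probability at least $1-e^{-1/2}>1/3$. By Lemma 3.4(ii), $M_r(p_T)\ge1/3$.

Given a large $n$, take the largest $D$ with $e^{CD2^D}\le n$, and ignore the extra coordinates. Then $D2^D$ is of order $\log n$, and (4.2) gives the lower bound. For bounded $n$ it follows from $M_r\ge I_r$. □

**Proof of Theorem 2.4.** (i) By (2.1), we may replace $\sup_A|g_n-g|$ by $p_n(\varepsilon)=\sup_{x\in A}|\sum_ia_{ni}(x)\varepsilon_i|$. Consistency on $\mathcal M_r$ implies consistency on $\mathcal I_r$, which implies (2.3) by Lemma 3.2.

Conversely, assume (2.3). For large $n$ we have $h_n\ge\delta_n\ge1/n$. Choose a net $A_n\subset A$ of mesh $n^{-1-3/\beta}$ and polynomial size. By (b), replacing $A$ by $A_n$ changes $p_n(\varepsilon)$ by at most $Cn^{-3}\sum_{i\le n}|\varepsilon_i|$. These bounds have summable expectations. With $\rho=\min\{r,2\}$, (2.1) gives

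$$\sum_i|a_{ni}(x)|^\rho\le C(\delta_n/h_n)^{\rho-1}\le Cn^{-\gamma(\rho-1)}.$$

Lemma 3.5 now proves consistency on $\mathcal M_r$.

(ii) For each $l$, take the set $T_l\subset[0,\infty)^{N_l}$ in (4.2), with $D$ so large that $I_r(p_{T_l})\le2^{-l}$ and $\|t\|_1\le2^{-l}$ on $T_l$. Let $q=q_l$ be an integer to be chosen, and divide $L_l=qN_l$ coordinates into $N_l$ consecutive runs of length $q$. Let $U_l$ consist of the vectors obtained from some $t\in T_l$ by putting $q^{-1/r}t_i$ at one position of the $i$-th run, for every $i$, and zeros elsewhere. Then $|U_l|\le|T_l|q^{N_l}$, and all entries are at most $\eta_l=2^{-l}q^{-1/r}$.

For errors in $\mathcal I_r$, let $y_i$ be $q^{-1/r}$ times the largest absolute error in the $i$-th run. The $y_i$ are independent and $\mathbb Ey_i^r\le1$, so $(y-\mathbb Ey)/2$ comes from $\mathcal I_r$. Since $p_{U_l}(\varepsilon)\le F_{T_l}(y)$, we get

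$$I_r(p_{U_l})\le2I_r(p_{T_l})+\max_{t\in T_l}\|t\|_1\le3\cdot2^{-l}. \tag{4.3}$$

Next let $y'_i$ be $q^{-1/r}$ times the largest error in the $i$-th run, so that $F_{U_l}(\varepsilon)=F_{T_l}(y')$. Carry out Step 2 of the proof of Lemma 3.4 for $y'$. When the label is $G$, generate the underlying errors independently from $\nu^{(q|G|)}$. As before, $f_G(y')\ge0$, and $f_G(y')=1$ with probability greater than $1/3$. We obtain errors from $\mathcal M_r$ with $\mathbb E\min\{1,F_{U_l}(\varepsilon)\}\ge1/3$, and hence

$$\mathbb P\{p_{U_l}(\varepsilon)\ge1/4\}\ge1/9. \tag{4.4}$$

Put $n_l=2|T_l|N_lq^{N_l}$, which is at least $L_l+|U_l|$. Since $N_l$ and $T_l$ do not depend on $q$, and $\gamma_n\to0$, we can choose $q=q_l$ successively so large that $n_l\ge4^l$, $n_l\ge4n_{l-1}$ and

$$q^{-1/r}\le n^{-\gamma_n}\qquad(3n_l\le n<4n_l).$$

Lemma 3.6 then gives designs and bandwidths with $\delta_n/h_n=O(n^{-\gamma_n})$. By (4.3) and (3.9), $g_n(1/2)$ is strongly consistent for all errors in $\mathcal I_r$.

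Finally, let the $\varepsilon^{(l)}$ be independent vectors satisfying (4.4), and let all other errors be $0$. This sequence belongs to $\mathcal M_r$. By the second Borel-Cantelli lemma and (3.9), $\limsup_n|g_n(1/2)-g(1/2)|\ge c_0/4$ a.s. □
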